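\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bL}{\boldsymbol\Lambda}
\newcommand{\bA}{\mathbf A}
\newcommand{\bH}{\mathbf H}
\newcommand{\cL}{\mathcal L}
\newcommand{\dd}{\mathrm d}
\title[Minimax rates in SEM for diffusion processes]{Structural equation modeling for latent diffusion processes: minimax rates at every sampling step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

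\begin{abstract}
We study structural equation modeling (SEM) for latent diffusion processes whose drift is unknown and $m$ times differentiable. For $n$ observations with step $h_n$ and non-degenerate latent volatility, the minimax rate of both parameter estimation and goodness-of-fit testing is shown to be $n^{-1/2}+h_n^{m+1}$, up to a factor $n^{o(1)}$ in the second term. No relation between $n$ and $h_n$ is imposed. When $nh_n^{2m+2}\to0$, we obtain an efficient estimator and a chi-squared test, also in sparse SEM, without ergodicity. For the drifts considered by Kusano and Uchida, this replaces $nh_n^2\to0$ by $nh_n^{10}\to0$. The lower bound comes from two diffusions with different volatilities whose scale and speed functions have the same iterated integrals up to a high order.
\end{abstract}
\maketitle

\section{Introduction}
Our subject is SEM for latent diffusion processes observed at discrete times. We begin with the true model. The observable processes $\X_{1,t}\in\R^{p_1}$ and $\X_{2,t}\in\R^{p_2}$ satisfy
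\begin{equation}
\X_{1,t}=\bL_1\xi_t+\delta_t,\qquad \X_{2,t}=\bL_2\eta_t+\varepsilon_t,\qquad
\eta_t=\mathbf B\eta_t+\boldsymbol\Gamma\xi_t+\zeta_t .
\end{equation}
Here $\xi_t\in\R^{k_1}$ and $\eta_t\in\R^{k_2}$ are common factors, $\delta_t,\varepsilon_t,\zeta_t$ are unique factors, and $\boldsymbol\Psi=\mathbb I_{k_2}-\mathbf B$ is invertible. Put $p=p_1+p_2$ and $d=p+k_1+k_2$. Stack the observable processes into $\X_t\in\R^p$, and $\xi_t,\delta_t,\varepsilon_t,\zeta_t$ into $Z_t\in\R^d$. Then
\[
\X_t=\bH Z_t,\qquad
\bH=\begin{pmatrix}\bL_1&\mathbb I_{p_1}&O&O\\
\bL_2\boldsymbol\Psi^{-1}\boldsymbol\Gamma&O&\mathbb I_{p_2}&\bL_2\boldsymbol\Psi^{-1}\end{pmatrix}.
\]
The latent process starts at a non-random point and solves
\begin{equation}
\dd Z_t=B(Z_t)\dd t+\mathbf S\,\dd W_t,
\end{equation}
where $W$ is a standard Wiener process and the function $B$ is unknown. Write $\bA=\mathbf S\mathbf S^\top$ and $\bS=\bH\bA\bH^\top$. The data are $\X_{t_0},\dots,\X_{t_n}$, where $t_i=ih_n$.

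In the parametric model, $\bA$ is block diagonal with blocks $\bS_{\xi\xi},\bS_{\delta\delta},\bS_{\varepsilon\varepsilon},\bS_{\zeta\zeta}$. The free entries of these blocks and of the loading matrices form a vector $\theta$ in a compact set $\Theta\subset\R^q$. The covariance structure $\bS(\theta)=\bH(\theta)\bA(\theta)\bH(\theta)^\top$ is taken to be smooth and positive definite on $\Theta$.

The analysis of such covariance structures goes back to J\"oreskog \cite{J}. Kusano and Uchida \cite{KU0,KU} brought it to diffusion processes, with four independent latent blocks and $C^4$ drifts. They proved that the quasi-likelihood estimator is asymptotically normal and that the quasi-likelihood ratio statistic has a chi-squared limit. In \cite{KU} they also treated sparse estimation. These theorems require either a fixed horizon $nh_n$, or ergodicity together with $nh_n^2\to0$. Later papers deal with model selection and jumps \cite{KU1,KU2,KU3}. The limit theorems of \cite{KU2} are stated for a fixed horizon, and a remark there on long horizons again asks for $nh_n^2\to0$.

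More is known when the diffusion itself is observed. For a parametric drift, Kessler \cite{Ke} and Uchida and Yoshida \cite{UY} allow $nh_n^k\to0$ with any $k$. For a reflected scalar diffusion with unknown drift, the volatility can be estimated at a polynomial rate even when the step is fixed; see Gobet, Hoffmann and Rei\ss\ \cite{GHR} and Chorowski \cite{Cho}. These methods use the Markov property of the data, which $\X$ does not have in general.

In this paper we determine how the step limits inference in SEM. Suppose that $B$ is $m$ times differentiable and $\bA$ is positive definite. Our main result, Theorem \ref{T4}, places the minimax estimation risk and the minimax separation distance of the goodness-of-fit problem between constant multiples of
\[
n^{-1/2}+n^{-\gamma}h_n^{m+1}\qquad\text{and}\qquad n^{-1/2}+h_n^{m+1}
\]
for every $\gamma>0$. In particular, no polynomial rate is possible at a fixed step, unlike in \cite{GHR}. Where the first term dominates, we recover the limit laws of \cite{KU} with the same asymptotic variances. For $m=4$ they hold as soon as $nh_n^{10}\to0$, and as soon as $nh_n^5\to0$ if $\bA$ is singular. The latent blocks need not be ergodic or independent.

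Several ingredients are borrowed. The estimator is a Richardson extrapolation, a device used for diffusions by Talay and Tubaro \cite{TT} and, in invariant density estimation, by Maillet and Szymanski \cite{MS}. It has the form of the multi-scale realized variance that Zhang \cite{Zh} designed for observation noise. The passage from a covariance estimator to inference on $\theta$ is classical \cite{Br,Sh}. Pavliotis and Stuart \cite{PS} showed that coarse samples of a diffusion with oscillating drift display a homogenized volatility. Our lower bound needs much more than equal homogenized volatilities, since the whole laws of two samples must be close in total variation. We achieve this with the iterated integrals of Chen \cite{Ch} and with accessibility and relaxation arguments from control theory \cite{Kr,AS}.

We do not remove the factor $n^{-\gamma}$, and we do not claim that the bound for singular $\bA$ is optimal. The lower bounds concern the worst case over a class of drifts. As in \cite{KU}, the dimensions are fixed and the volatilities are constant.

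Section 2 contains the notation and assumptions. Section 3 gives the limit theorems and the minimax rates, and Section 4 treats sparse SEM (SSEM). Section 5 applies the results to an example. The proofs are in Section 6, except for one analytic lemma, which is proved in the Appendix.

\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, $x^{\otimes2}=xx^\top$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. For a random matrix $M$, let $\|M\|_{L^k}=(\E\|M\|^k)^{1/k}$. The norm $\|g\|_{C^m}$ is the largest supremum norm of the derivatives of $g$ of order $0,\dots,m$. The total variation distance $d_{TV}$ takes values in $[0,1]$. Let $\mathbb D_p^+$ be the Moore--Penrose inverse of the duplication matrix, and suppose that $q<\bar p=p(p+1)/2$. The chi-squared law with $k$ degrees of freedom and non-centrality $\lambda$ is $\chi^2_{k,\lambda}$, and $\chi^2_k(\alpha)$ is the upper $\alpha$ point of $\chi_k^2=\chi^2_{k,0}$.

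Fix an interior point $\theta_0$ of $\Theta$, and let $\bH_0,\bA_0,\bS_0$ be the matrices at $\theta_0$. Set
\begin{gather*}
\Delta=\partial_{\theta^\top}\vech\bS(\theta_0),\qquad
\mathbf W=2\mathbb D_p^+(\bS_0\otimes\bS_0)\mathbb D_p^{+\top},\\
\mathbf I_0=\Delta^\top\mathbf W^{-1}\Delta,\qquad
\mathbf U=\mathbf W^{-1}-\mathbf W^{-1}\Delta\mathbf I_0^{-1}\Delta^\top\mathbf W^{-1}.
\end{gather*}
The true model may vary with $n$. The integer $m\ge1$ and the constants $L\ge1$, $L_1,L_2,\dots$ below may not.
\begin{enumerate}
\item[\textbf{[A1]}]
(i) $|B(0)|+\|\bH\|+\|\bA\|\le L$, and $|B(x)-B(y)|\le L|x-y|$ for all $x,y$.\\
(ii) $\sup_t\E|Z_t|^k\le L_k$ for all $k\in\mathbb N$.\\
(iii) $B\in C^m$, and $|\partial^\alpha B(x)|\le L\langle x\rangle^L$ for $|\alpha|\le m$.
\item[\textbf{[A2]}] $\bA\ge L^{-1}\mathbb I_d$.
\item[\textbf{[E1]}] (i) $\bS(\theta)=\bS_0$ only if $\theta=\theta_0$. (ii) $\Delta$ has rank $q$.
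\end{enumerate}
Put $\nu=m+1$ when [A2] is assumed, and $\nu=(m+1)/2$ otherwise.

\begin{remark}
The regularity conditions [A1], [B1], [C1] and [D1] of \cite{KU} give our [A1] with $m=4$. In that setting [A2] adds only that $\bS_{\xi\xi}$ and $\bS_{\zeta\zeta}$ are positive definite, which is true in both examples of \cite{KU}.
\end{remark}

Two further conditions are used only for the lower bounds. Suppose that $\bA_0>0$. We call $w\in\R^d$ \emph{hidden} if it is supported in one of the four blocks, $w^\top\bA_0^{-1}w=1$, and $\bA_0^{-1}w$ is not in the range of $\bH_0^\top$. The last requirement says that $w^\top\bA_0^{-1}Z_t$ cannot be read off from $\X_t$. Let $\mathbf D_w=(\bH_0w)^{\otimes2}$.
\begin{enumerate}
\item[\textbf{[F1]}] There are a hidden $w$ and a non-zero $e\in\R^q$ such that $\bS(\theta_0-\tau e)=\bS_0-\tau\mathbf D_w$ for all small $\tau>0$.
\item[\textbf{[F2]}] There is a hidden $w$ such that $\vech\mathbf D_w$ is not in the range of $\Delta$.
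\end{enumerate}

\begin{remark}\label{RF}
The $\delta$ and $\varepsilon$ blocks of $\bH_0^\top x$ together equal $x$. Hence every normalized vector in the $\xi$ block is hidden, and [F1] holds if some diagonal entry of $\bS_{\xi\xi}$ is a free parameter that appears nowhere else.

A normalized vector $w_\delta$ in the $\delta$ block is hidden if and only if $\bL_1^\top\bS_{\delta\delta}^{-1}w_\delta\ne0$ at $\theta_0$. If $\bL_1\ne0$, the corresponding matrices $\mathbf D_w$ span all symmetric matrices supported in the upper left $p_1\times p_1$ block. So [F2] holds if that block of $\bS(\theta)$ depends on fewer than $p_1(p_1+1)/2$ parameters.
\end{remark}

\section{SEM for diffusion processes}
The realized covariance used in \cite{KU} has a bias of order $h_n$. For instance, if $B(z)=-z$ and $Z_0=0$, its mean is $\{1-h_n/2+O(h_n^2+n^{-1})\}\bS$. We therefore start with a different estimator of $\bS$.

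Choose integers $J\ge m$ and $K\ge2$ with $JK\le\min(h_n^{-1},n/2)$, and let $N=n-JK+1$. Define the time spans and weights
\[
s_0=h_n,\quad s_l=lKh_n,\qquad
c_l=\frac{(-1)^l}{lK-1}\binom Jl\quad(1\le l\le J),\qquad c_0=1-\sum_{l=1}^Jc_l .
\]
These are the Lagrange weights $c_l=\prod_{j\ne l}s_j/(s_j-s_l)$, so that
\begin{equation}\label{lag}
\sum_{l=0}^Jc_l\pi(s_l)=\pi(0)\quad\text{for every polynomial $\pi$ of degree at most $J$.}
\end{equation}
The estimator and its Gaussian counterpart are
\[
\hat\bS_n=\sum_{l=0}^J\frac{c_l}{Ns_l}\sum_{i=0}^{N-1}(\X_{t_i+s_l}-\X_{t_i})^{\otimes2},\qquad
\mathbb G_n=\frac1{Nh_n}\sum_{i=0}^{N-1}\{\bH\mathbf S(W_{t_{i+1}}-W_{t_i})\}^{\otimes2}.
\]
The matrix $N\mathbb G_n$ is Wishart with $N$ degrees of freedom and scale $\bS$.

\begin{theorem}\label{T1}
Under [A1],
\[
\|\hat\bS_n-\mathbb G_n\|_{L^2}\le C\,2^J\bigl\{(nK)^{-1/2}+(JK)^{\nu-1}h_n^\nu\bigr\},
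\]
where $C$ depends only on $d,m,L$ and $(L_k)$.
\end{theorem}

For the limit theorems, $J$ and $K$ are chosen so that the following condition holds.
\begin{enumerate}
\item[\textbf{[H]}] $JK/n\to0$ and $4^J\{K^{-1}+(JK)^{2\nu-2}nh_n^{2\nu}\}\to0$.
\end{enumerate}

\begin{remark}\label{RH}
Whenever $nh_n^{2\nu}\to0$, [H] holds with $J=m$ and
$K=\lfloor\min\{(nh_n^{2\nu})^{-1/(2\nu)},n^{1/2}\}\rfloor$.
The choice $J=\lceil\log\log n\rceil$, $K=\lceil(\log n)^2\rceil$ does not require knowledge of $m$. It satisfies [H] whenever $nh_n^{2\nu}=O(n^{-\gamma})$ for some $\gamma>0$.
\end{remark}

We turn to the estimation of $\theta$ and to the test of the hypothesis $\bS\in\bS(\Theta)$. Let
\[
\mathrm F(Q,\bS)=\log\det\bS-\log\det Q+\tr(\bS^{-1}Q)-p .
\]
Put $\mathbb F_n(\theta)=\mathrm F(\hat\bS_n,\bS(\theta))$, with $\mathbb I_p$ in place of $\hat\bS_n$ if the latter is not positive definite. Let $\hat\theta_n$ minimize $\mathbb F_n$ over $\Theta$, and set $\mathbb T_n=n\mathbb F_n(\hat\theta_n)$.

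\begin{theorem}\label{T2}
Assume [A1] and [H].

(i) Suppose that [E1] holds and that $\sqrt n\vech(\bS-\bS(\theta_n))\to x$ for some $\theta_n\to\theta_0$. Then
\[
\sqrt n(\hat\theta_n-\theta_n)\stackrel d\longrightarrow N_q(\mathbf I_0^{-1}\Delta^\top\mathbf W^{-1}x,\ \mathbf I_0^{-1}),\qquad
\mathbb T_n\stackrel d\longrightarrow\chi^2_{\bar p-q,\,x^\top\mathbf Ux}.
\]
In particular, if $\bS=\bS(\theta_n)$, the limits are $N_q(0,\mathbf I_0^{-1})$ and $\chi^2_{\bar p-q}$.

(ii) If $\bS>0$ is fixed and $\bS\notin\bS(\Theta)$, then $\mathbb T_n\to\infty$ in probability.
\end{theorem}

\begin{remark}\label{ROU}
The variance $\mathbf I_0^{-1}$ is the efficient one. Indeed, if $B(z)=-z$ is known, the vectors $\X_{t_i}-e^{-h_n}\X_{t_{i-1}}$ are independent $N_p(0,(1-e^{-2h_n})\bS(\theta)/2)$, and each has Fisher information $\mathbf I_0$ at $\theta_0$.
\end{remark}

We now drop all relations between $n$ and $h_n$ of the type [H]. The next theorem shows that a change in $\bS$ almost as large as $h_n^{m+1}$ can be invisible, even when it is much larger than $n^{-1/2}$.

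\begin{theorem}\label{T3}
Let $\bA_0>0$, let $w$ be hidden, and let $0<\gamma<1$. For all sufficiently large $n$ and all $h_n\in[n^{-1},1]$, put $\tau=n^{-\gamma}h_n^{m+1}$. There are two true models, with $\bH=\bH_0$, $Z_0=0$ and latent volatilities $\bA_0$ and $\bA_0-\tau w^{\otimes2}$, such that the laws $\PP$ and $\tilde\PP$ of the data satisfy
\[
d_{TV}(\PP,\tilde\PP)\le n^{-1}.
\]
Both models satisfy [A1] and [A2] with constants depending only on $m,\bH_0$ and $\bA_0$. In both, the four latent blocks are independent ergodic diffusions.
\end{theorem}

Let $\mathscr C$ be the class of all true models that satisfy [A1] and [A2] with given constants. Let $\Theta_0\subset\Theta$ be a ball centered at $\theta_0$. The minimax risk and the minimax testing error at distance $r$ are
\begin{align*}
\mathscr R_n&=\inf_{\bar\theta}\ \sup_{\theta\in\Theta_0}\ \sup_{\mathscr C:\ \bS=\bS(\theta)}\|\bar\theta-\theta\|_{L^2},\\
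\mathscr E_n(r)&=\inf_\varphi\Bigl\{\sup_{\mathscr C:\ \bS\in\bS(\Theta)}\E\varphi+\sup_{\mathscr C:\ \dist(\bS,\bS(\Theta))\ge r}\E(1-\varphi)\Bigr\}.
\end{align*}
The infima run over all estimators and all tests, and an empty supremum is zero. Set
\[
r_n=n^{-1/2}+h_n^{m+1},\qquad r_{n,\gamma}=n^{-1/2}+n^{-\gamma}h_n^{m+1}.
\]

\begin{theorem}\label{T4}
Assume [E1] and $\bA_0>0$. Let $\Theta_0$ be sufficiently small and the constants defining $\mathscr C$ sufficiently large. There is a constant $C$, and for every $\gamma>0$ there are $c>0$ and $n_0$, such that the following statements hold for all $n\ge n_0$ and all $h_n\in(0,1/(2m)]$.

(i) $\mathscr R_n\le Cr_n$. Under [F1], $\mathscr R_n\ge c\,r_{n,\gamma}$.

(ii) $\mathscr E_n(r)\le Cr_n^2/r^2$ for all $r>0$. Under [F2], $\mathscr E_n(c\,r_{n,\gamma})\ge1/2$.

\noindent With $J=m$ and $K=2$, the upper bounds are attained by $\hat\theta_n$ and by the test that rejects when $\dist(\hat\bS_n,\bS(\Theta))>r/2$.
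\end{theorem}

\begin{remark}
The lower bounds use only models with independent ergodic blocks, so they hold within the setting of \cite{KU}. They show that no condition $nh_n^k\to0$ with $k>2m+2$ suffices for uniform $\sqrt n$-consistency, whatever the estimator.
\end{remark}

\section{SSEM for diffusion processes}
Kusano and Uchida \cite{KU} select the non-zero parameters and refit them by the method of Suzuki and Yoshida \cite{SY}. We apply the same procedure to our contrast. Let $\mathcal F_1=\{j:\theta_0^{(j)}\ne0\}$. Fix $\varrho>0$ and $0<\delta_*<\min_{j\in\mathcal F_1}|\theta_0^{(j)}|$. For $\lambda_{1,n},\lambda_{2,n}>0$, set
\[
\kappa_n^{(j)}=\begin{cases}\lambda_{1,n}|\hat\theta_n^{(j)}|^{-\varrho},&|\hat\theta_n^{(j)}|\ge\delta_*,\\ \lambda_{2,n},&|\hat\theta_n^{(j)}|<\delta_*.\end{cases}
\]
Let $\tilde\theta_n$ minimize $|\theta-\hat\theta_n|^2+\sum_j\kappa_n^{(j)}|\theta^{(j)}|$ over $\Theta$, and let $\tilde{\mathcal F}_n$ be its support. Let $\check\theta_n$ minimize $\mathbb F_n$ over the points of $\Theta$ supported in $\tilde{\mathcal F}_n$, and put $\check{\mathbb T}_n=n\mathbb F_n(\check\theta_n)$. Write $\mathbf I_0^{11}$ for the submatrix of $\mathbf I_0$ indexed by $\mathcal F_1$.

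\begin{theorem}\label{T5}
Assume [A1], [E1], [H], $\lambda_{1,n}\to0$ and $\sqrt n\lambda_{2,n}\to\infty$. If $\bS=\bS_0$, then $\PP(\tilde{\mathcal F}_n=\mathcal F_1)\to1$,
\[
\sqrt n(\check\theta_n-\theta_0)_{\mathcal F_1}\stackrel d\longrightarrow N_{|\mathcal F_1|}\bigl(0,(\mathbf I_0^{11})^{-1}\bigr),\qquad
\check{\mathbb T}_n\stackrel d\longrightarrow\chi^2_{\bar p-|\mathcal F_1|}.
\]
The test that rejects when $\check{\mathbb T}_n>\chi^2_{\bar p-|\tilde{\mathcal F}_n|}(\alpha)$ therefore has asymptotic level $\alpha$. It is consistent against every fixed $\bS>0$ outside $\bS(\Theta)$.
\end{theorem}

\section{Example}
Take the correctly specified model of \cite[Section 5.2]{KU}, in which $\mathbf B=0$ and
\[
\bL_1=\begin{pmatrix}1&\theta^{(1)}&0&0\\0&0&1&\theta^{(2)}\end{pmatrix}^{\!\top},\qquad
\bL_2=(1,\theta^{(3)})^\top,\qquad \boldsymbol\Gamma=(\theta^{(4)},\theta^{(5)}).
\]
The matrices $\bS_{\xi\xi}$ and $\bS_{\zeta\zeta}$ are free, and $\bS_{\delta\delta}$ and $\bS_{\varepsilon\varepsilon}$ are free diagonal matrices. Thus $q=15$ and $\bar p=21$. Let $\theta_0$ be the true value used there, for which $\bA_0>0$, and let $\Theta$ be a small closed ball around it.

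The identification argument in the Appendix of \cite{KU} recovers $\theta$ from $\bS(\theta)$ by rational operations that are regular at $\bS_0$. This gives [E1]. The upper left block of $\bS(\theta)$ has ten distinct entries and depends on nine parameters, so Remark \ref{RF} gives [F1] and [F2].

Let $m=4$ and $h_n=n^{-a}$ with $0<a\le1$. The theorems of \cite{KU} cover $a>1/2$. Theorem \ref{T2} gives the same normal and $\chi^2_6$ limits for all $a>1/10$. For $a\le1/10$, Theorem \ref{T4} shows that the minimax rate of estimation and of testing is $n^{-5a+o(1)}$.

\section{Proofs}
We write $h=h_n$. The constants $C$ and $c$ may change from line to line.

\subsection{Upper bounds}
Let $(\mathscr F_t)$ be the filtration of $W$. Let $P_t$ and $\cL$ be the semigroup and the generator of $Z$, and let $\E_z$ denote expectation when $Z_0=z$. By [A1](i), for $t\le3$,
\[
\E_z\langle Z_t\rangle^k\le C_k\langle z\rangle^k,\qquad
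\E_z|Z_t-z|^k\le C_k\langle z\rangle^kt^{k/2},\qquad
|\nabla P_tf|\le e^{Lt}P_t|\nabla f|.
\]
The last bound holds because two solutions driven by the same noise separate by at most the factor $e^{Lt}$. Set
\[
\|u\|_{j,k}^2=\sum_{|\alpha|\le j}\int\langle y\rangle^{2k}|\partial^\alpha u(y)|^2\dd y,\qquad (u,f)=\int uf\,\dd y .
\]

\begin{lemma}\label{Ldens}
Assume [A1] and $\bA=\mathbb I_d$, and let $Z_0=z$. For $t\in[1,2]$, $Z_t$ has a density $p_t$. The map $t\mapsto p_t$ is smooth with respect to each norm $\|\cdot\|_{m+1,k}$, and
$\sup_{1\le t\le2}\|\partial_t^ip_t\|_{m+1,k}\le C\langle z\rangle^C$, where $C$ depends only on $i,k,d,m$ and $L$.
\end{lemma}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{lemma}\label{Lexp}
Let $G_z(t)=\E_z[(Z_{1+t}-Z_1)^{\otimes2}]$. Under [A1], there is a matrix polynomial $\pi_z$ of degree at most $m$ such that $\pi_z(0)=\bA$ and
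\[
\|t^{-1}G_z(t)-\pi_z(t)\|\le C\langle z\rangle^Ct^\nu\qquad(0<t\le1).
\]
\end{lemma}
\begin{proof}
Only (i) and (iii) of [A1] are used. The mollifications of $B$ satisfy these conditions with a common constant and converge uniformly to $B$. The functions $G_z$ then converge, and the polynomials converge along a subsequence. We may therefore assume that $B$ is smooth with bounded derivatives of all positive orders, as long as our estimates involve only derivatives of order at most $m$. It\^o's formula gives
\begin{equation}\label{Gder}
G_z'(t)=\bA+\Phi(t)+\Phi(t)^\top,\qquad \Phi(t)=\E_z[(Z_{1+t}-Z_1)B(Z_{1+t})^\top].
\end{equation}

First let $\nu=(m+1)/2$. Condition on $Z_1=x$, and replace the explicit factor $B$ in $\Phi$ by its Taylor polynomial of degree $m-1$ at $x$. The error is at most $C\langle x\rangle^Ct^{(m+1)/2}$. What remains is $P_tf(x)$ for a polynomial $f$ with $f(x)=0$. Let $j=\lfloor m/2\rfloor+1\ge\nu$. The function $\cL^jf$ involves at most $2j-2\le m$ derivatives of $B$, so Dynkin's formula gives
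\[
\Bigl\|P_tf(x)-\sum_{i=1}^{j-1}\frac{t^i}{i!}\cL^if(x)\Bigr\|\le C\langle x\rangle^Ct^j .
\]
Averaging over $x=Z_1$ and integrating \eqref{Gder} proves the claim.

Now assume [A2]. After a linear change of variables, $\bA=\mathbb I_d$. Lemma \ref{Ldens}, applied with arbitrarily large $m$, shows that $t\mapsto p_t$ is a smooth curve of Schwartz functions. This justifies the integrations by parts below. Fix indices $a,b$, and let $f=B^{(b)}$. Apply the product rule to $Z^{(a)}_{1+s}-Z_1^{(a)}$ and the martingale $P_{t-s}f(Z_{1+s})$, $0\le s\le t$. We obtain
\[
\Phi_{ab}(t)=\int_0^t\bigl(p_{1+s},(B^{(a)}+\partial_a)P_{t-s}f\bigr)\dd s=\int_0^t\psi(t-r,r)\dd r,
\]
where $\psi(s,r)=(v_s,P_rf)$ and $v_s=(B^{(a)}-\partial_a)p_{1+s}$. By Lemma \ref{Ldens}, $\|\partial_s^iv_s\|_{m,k}\le C\langle z\rangle^C$ for each $i$ and $k$.

We share the derivatives in $r$ between the two factors of $\psi$. With $\cL^*$ the formal adjoint,
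\begin{align*}
\partial_r^{2l}(v,P_rf)&=(\cL^{*l}v,\ P_r\cL^lf),\\
\partial_r^{2l+1}(v,P_rf)&=\sum_{i=1}^d\bigl((B^{(i)}-\tfrac12\partial_i)\cL^{*l}v,\ \partial_iP_r\cL^lf\bigr).
\end{align*}
Together with the gradient bound, these identities estimate the derivative of order $j$ in $r$ by at most $j$ derivatives of each of $v$, $f$ and $B$. Hence $|\partial_s^i\partial_r^j\psi|\le C\langle z\rangle^C$ on $[0,1]^2$ for $i\le m+1$ and $j\le m$. Since
\[
\Phi_{ab}^{(m+1)}(t)=\sum_{i=0}^m\partial_s^i\partial_r^{m-i}\psi(0,t)+\int_0^t\partial_s^{m+1}\psi(t-r,r)\dd r,
\]
we get $\|G_z^{(m+2)}\|\le C\langle z\rangle^C$ on $[0,1]$. Taylor's formula, with $G_z(0)=0$ and $G_z'(0)=\bA$, completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
Since $\|\bH\|\le L$, we may work with $Z$ in place of $\X$. The bound $|c_l|\le2\binom Jl/(lK)$ for $l\ge1$ gives
\begin{equation}\label{wts}
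\sum_{l=0}^J|c_l|s_l\le C2^Jh,\qquad
\sum_{l=0}^J|c_l|s_l^\nu\le C2^J(JK)^{\nu-1}h^\nu,\qquad
\sum_{l=1}^J|c_l|\sqrt{s_l/h}\le\frac{C2^J}{\sqrt K}.
\end{equation}
For $s\in\{s_0,\dots,s_J\}$, let
\[
M_i(s)=\mathbf S(W_{t_i+s}-W_{t_i}),\qquad R_i(s)=s^{-1}\{(Z_{t_i+s}-Z_{t_i})^{\otimes2}-M_i(s)^{\otimes2}\}.
\]
Put $R_i'=\E[R_i|\mathscr F_{t_i}]$. Put $R_i''=\E[R_i|\mathscr F_{t_i-1}]$ if $t_i\ge1$, and $R_i''=0$ otherwise. Thus $R_i''$ conditions on the past one full unit of time before $t_i$.

The increment $Z_{t_i+s}-Z_{t_i}$ differs from $M_i(s)+sB(Z_{t_i})$ by $O(s^{3/2})$ in $L^4$, and $M_i(s)B(Z_{t_i})^\top$ has conditional mean zero. Therefore
\[
\|R_i(s)\|_{L^2}\le C\sqrt s,\qquad \|R_i''(s)\|_{L^2}\le\|R_i'(s)\|_{L^2}\le Cs .
\]
The variables $R_i-R_i'$ and $R_j-R_j'$ are orthogonal when $|t_i-t_j|\ge s$. The variables $R_i'-R_i''$ and $R_j'-R_j''$ are orthogonal when $|t_i-t_j|\ge1$. It follows that
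\[
\Bigl\|\frac1N\sum_i\{R_i(s)-R_i''(s)\}\Bigr\|_{L^2}\le\frac{Cs}{\sqrt{nh}}.
\]
By \eqref{wts}, these terms contribute at most $C2^J\sqrt{h/n}\le C2^J(nK)^{-1/2}$.

For $t_i\ge1$, the Markov property gives $R_i''(s)=s^{-1}G_{Z_{t_i-1}}(s)-\bA$. By Lemma \ref{Lexp}, \eqref{lag}, \eqref{wts} and [A1](ii),
\[
\Bigl\|\sum_lc_lR_i''(s_l)\Bigr\|_{L^2}\le C2^J(JK)^{\nu-1}h^\nu .
\]

Finally, let $Q(s)=(Ns)^{-1}\sum_iM_i(s)^{\otimes2}$. Terms with $|t_i-t_j|\ge s$ are independent, so $\|Q(s)-\bA\|_{L^2}\le C\sqrt{s/(nh)}$. By \eqref{wts}, the difference
$\sum_lc_lQ(s_l)-Q(h)=\sum_{l\ge1}c_l\{Q(s_l)-Q(h)\}$
has $L^2$ norm at most $C2^J(nK)^{-1/2}$. Adding the three bounds proves the theorem.
\end{proof}

\begin{lemma}\label{Lfit}
Under [E1], for $Q$ near $\bS_0$ the function $\mathrm F(Q,\bS(\cdot))$ has a unique minimizer $\vartheta(Q)$ on $\Theta$. The minimizer and the minimum $\mathrm F_*(Q)$ are smooth functions of $\vech Q$. At $\bS_0$, the derivative of $\vartheta$ is $\mathbf I_0^{-1}\Delta^\top\mathbf W^{-1}$ and the Hessian of $\mathrm F_*$ is $2\mathbf U$. For $\theta$ near $\theta_0$, we have $\vartheta(\bS(\theta))=\theta$, and $\mathrm F_*$ and its gradient vanish at $\bS(\theta)$.
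\end{lemma}
\begin{proof}
We have $\mathrm F(Q,\bS)\ge0$, with equality exactly when $Q=\bS$. By compactness and [E1](i), all minimizers tend to $\theta_0$ as $Q\to\bS_0$. With $y=\vech(Q-\bS_0)$ and $u=\theta-\theta_0$,
\[
\mathrm F(Q,\bS(\theta))=(y-\Delta u)^\top\mathbf W^{-1}(y-\Delta u)+O(|y|^3+|u|^3).
\]
Since $\mathbf I_0>0$, the implicit function theorem applies to the first-order condition. It gives uniqueness, smoothness and the two derivatives. The last statement holds because $\mathrm F_*\ge0=\mathrm F(\bS(\theta),\bS(\theta))$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
By Theorem \ref{T1} and [H], $\hat\bS_n=\mathbb G_n+o_p(n^{-1/2})$ and $N/n\to1$. In case (i), the central limit theorem gives
\[
\sqrt n\vech(\hat\bS_n-\bS(\theta_n))\stackrel d\longrightarrow Y\sim N_{\bar p}(x,\mathbf W).
\]
Expand $\vartheta$ and $\mathrm F_*$ at $\bS(\theta_n)$. By Lemma \ref{Lfit}, the two statistics converge to $\mathbf I_0^{-1}\Delta^\top\mathbf W^{-1}Y$ and $Y^\top\mathbf UY$. These have the stated laws, because $\mathbf W^{1/2}\mathbf U\mathbf W^{1/2}$ is an orthogonal projection of rank $\bar p-q$. In case (ii), $\mathbb T_n/n$ converges in probability to $\min_\Theta\mathrm F(\bS,\bS(\theta))>0$.
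\end{proof}

\subsection{Lower bounds}
For a bounded function $x=(x_1,x_2,x_3)$ on $[0,1]$, the iterated integrals of length $j$ over $[0,t]$ are
\[
\int_{0<u_1<\dots<u_j<t}x_{i_1}(u_1)\cdots x_{i_j}(u_j)\,\dd u_1\cdots\dd u_j,\qquad i_1,\dots,i_j\in\{1,2,3\}.
\]
We use two elementary facts.
\begin{enumerate}
\item[(a)] A product of iterated integrals of lengths $j$ and $j'$ is a sum of iterated integrals of length $j+j'$, by a formula that does not depend on $x$. This follows by splitting the domain according to the order of the variables.
\item[(b)] Among functions with a common bound, each iterated integral is Lipschitz with respect to $\sup_t|\int_0^t(x-\tilde x)|$. This follows by induction on the length and integration by parts.
\end{enumerate}

\begin{lemma}\label{Lsig}
For every $k\ge1$ there are $\epsilon_0>0$ and $C$ with the following property. For $0<\epsilon\le\epsilon_0$, there are smooth positive $1$-periodic functions $a,b,\tilde a,\tilde b$ such that
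\[
ab=1,\qquad \tilde a\tilde b=1+\epsilon^2,\qquad \|a-1\|_{C^{m+1}}+\|\tilde a-1\|_{C^{m+1}}\le C\epsilon,
\]
and all iterated integrals of $(1,a,b)$ and $(1,\tilde a,\tilde b)$ over $[0,1]$ of length at most $k$ coincide.
\end{lemma}
\begin{proof}
We look for $a=1+\epsilon u$ and $\tilde a=1+\epsilon\tilde u$. The linear map $x\mapsto(x_1,\ x_1+\epsilon x_2,\ x_1-\epsilon x_2+\epsilon^2x_3)$ sends
\begin{equation}\label{ctrl}
\Bigl(1,\ u,\ \frac{u^2}{1+\epsilon u}\Bigr)\quad\text{and}\quad\Bigl(1,\ \tilde u,\ \frac{\tilde u^2+1}{1+\epsilon\tilde u}\Bigr)
\end{equation}
to $(1,a,b)$ and $(1,\tilde a,\tilde b)$. It is enough to match the iterated integrals of the two functions in \eqref{ctrl}, with $u$ and $\tilde u$ bounded in $C^{m+1}$ uniformly in $\epsilon$.

Consider the free associative algebra on $X_1,X_2,X_3$, with all words longer than $k$ set to zero. Let $\mathfrak g$ be the Lie algebra generated by the $X_i$, and let $D=\dim\mathfrak g$. The logarithm is a diffeomorphism from the nilpotent group $\exp\mathfrak g$ onto $\mathfrak g$. The solution of $\dot S=S\sum_ix_iX_i$, $S(0)=1$, stays in this group, and its coefficients are the iterated integrals of $x$. Write $\mathcal S(x)=\log S(1)$. Its $X_1$ coordinate is $\int_0^1x_1$.

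The elements $Y_v=X_1+vX_2+(v^2+1)X_3$, $v\in\R$, generate $\mathfrak g$. We claim that for some $v_1,\dots,v_D$ the map
\[
\Xi(y)=\log\{\exp(y_1Y_{v_1})\cdots\exp(y_DY_{v_D})\}
\]
has rank $D$ at some point $y^*\in(0,\infty)^D$. The argument is Krener's \cite{Kr}. Suppose that a product of $j<D$ factors has rank $j$ at a point with positive coordinates. Near that point its image is a $j$-dimensional submanifold. If all left-invariant fields $Y_v$ were tangent to this submanifold, their brackets would be too, which is impossible. So some $Y_v$ is not tangent at some point. Appending $\exp(y_{j+1}Y_v)$ with small $y_{j+1}>0$ raises the rank, and the claim follows by induction.

The dilations $X_i\mapsto\lambda X_i$ are automorphisms, so we may assume that $\sum_iy_i^*=1$. The $X_1$ coordinate of $\Xi(y)$ is $\sum_iy_i$. Thus $y\mapsto\Xi(y)-\Xi(y^*)$ maps the hyperplane $\sum_iy_i=1$ into the subspace $\mathfrak g_0$ where that coordinate vanishes, and its derivative at $y^*$ is invertible. Take a small closed ball $\mathcal B$ about $y^*$ in this hyperplane. By Brouwer's fixed point theorem, there is $\eta>0$ such that every continuous map $\mathcal B\to\mathfrak g_0$ within uniform distance $\eta$ of $\Xi-\Xi(y^*)$ has a zero.

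For $y\in\mathcal B$, let $U_y$ be the $1$-periodic step function taking the values $v_1,\dots,v_D$ on consecutive intervals of lengths $y_1,\dots,y_D$. Then $\Xi(y)=\mathcal S(1,U_y,U_y^2+1)$. Let $U_y^\delta$ be its mollification at scale $\delta$. For an integer $M$, put
\[
u(t)=U_y^\delta(t)+\sqrt2\cos(2\pi Mt),\qquad \tilde u(t)=U_{y^*}^\delta(t).
\]
As $\delta\to0$, $U_y^\delta\to U_y$ in $L^1[0,1]$. For fixed $\delta$, as $M\to\infty$, the primitives of $u$ and $u^2$ converge uniformly to those of $U_y^\delta$ and $(U_y^\delta)^2+1$. Both convergences are uniform in $y$, and all these functions have a common bound.

The difference of the values of $\mathcal S$ at the two functions in \eqref{ctrl} is a continuous map $\mathcal B\to\mathfrak g_0$. By (b), we can choose $\delta$, then $M$, then $\epsilon_0$, so that this map is within $\eta$ of $\Xi-\Xi(y^*)$ for all $\epsilon\le\epsilon_0$. It therefore has a zero. Since $\delta$ and $M$ do not depend on $\epsilon$, the required $C^{m+1}$ bounds hold.
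\end{proof}

The next lemma turns this algebraic identity into closeness of laws.

\begin{lemma}\label{Lhmm}
Let $0<\gamma<1$ and $c_*>0$. For all sufficiently large $n$ and all $h\in[n^{-1},1]$, put $\tau=n^{-\gamma}h^{m+1}$, $\sigma^2=1$ and $\tilde\sigma^2=1-\tau$. There are smooth periodic functions $g,\tilde g$ with $\|g\|_{C^m}+\|\tilde g\|_{C^m}\le Cn^{-\gamma/4}$ and the following property. Let
\[
\dd V_t=\{-\sigma^2V_t+g(V_t)\}\dd t+\sigma\,\dd W_t,\quad V_0=0,\qquad O_i=V_{t_i}+c_*\sqrt h\,\mathsf n_i,
\]
where $W$ is a scalar Wiener process and the $\mathsf n_i$ are independent $N(0,1)$ variables, independent of $W$. Define $\tilde V$ and $\tilde O_i$ in the same way from $\tilde\sigma$ and $\tilde g$. Then the laws of $(O_1,\dots,O_n)$ and $(\tilde O_1,\dots,\tilde O_n)$ are within $n^{-1}$ in total variation.
\end{lemma}

\begin{proof}
\emph{Step 1: construction.} Set
\[
\beta=\frac\gamma{4m+4},\qquad \ell=n^{-\beta}\sqrt h,\qquad \omega=n^{\beta/2}h^{-1/2},\qquad \kappa=\ell\omega=n^{-\beta/2},\qquad \epsilon^2=\frac\tau{1-\tau}.
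\]
Let $r$ be a large integer, to be fixed at the end. Take $a,b,\tilde a,\tilde b$ from Lemma \ref{Lsig} with $k=2r$. For large $n$ these functions have values in $[1/2,2]$. Define the scale density, the speed density and the perturbation by
\[
s(x)=e^{x^2}a(x/\ell),\qquad \mu(x)=e^{-x^2}b(x/\ell),\qquad g(x)=-\frac{\sigma^2}{2\ell}(\log a)'(x/\ell),
\]
and likewise with tildes. Since $s\mu=\sigma^{-2}$ and $\tilde s\tilde\mu=\tilde\sigma^{-2}$, the generator of $V$ is $f\mapsto(2\mu)^{-1}(f'/s)'$, and similarly for $\tilde V$. The $C^m$ norms of $g$ and $\tilde g$ are at most $C\epsilon\ell^{-m-1}\le Cn^{-\gamma/4}$.

We call a quantity \emph{moderate} if it is $O(n^c)$, and \emph{negligible} if it is $O(n^{c-c'r})$, uniformly in $h$. Here $c,c'>0$ must not depend on $r$, although the implied constants may. A negligible quantity times a moderate one is negligible.

\emph{Step 2: restriction to an interval.} For large $n$, each of $V$ and $\tilde V$ stays within distance $1$ of an Ornstein--Uhlenbeck process of variance at most $1/2$. The supremum of the latter over a unit time interval has a uniform Gaussian tail, and $t_n\le n$. Take an integer multiple $R$ of $\ell$ with $C_1\sqrt{\log n}\le R\le C_1\sqrt{\log n}+1$, where $C_1$ is a large absolute constant. Then each process leaves $I=[-R,R]$ before $t_n$ with probability $O(n^{-2})$. At this cost we replace both processes by their versions reflected at $\pm R$. On $I$, the scale and speed densities and their reciprocals are moderate. Also $R\le\omega$ for large $n$.

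Let $0=\lambda_0<\lambda_1<\cdots$ be the Neumann eigenvalues of minus the generator of $V$. Let $e_j$ be the eigenfunctions, orthonormal for $(f_1,f_2)_\mu=\int_If_1f_2\,\mu\,\dd x$. The Dirichlet form and the transition density over time $h$ with respect to $\mu\,\dd x$ are
\[
\mathcal E(f)=\frac12\int_I\frac{(f')^2}s\,\dd x,\qquad p(x,x')=\sum_je^{-\lambda_jh}e_j(x)e_j(x').
\]
Comparison with the Neumann Laplacian by the min--max principle gives $\lambda_j\ge n^{-c}j^2$. The identity $e_j'(x)=-2\lambda_js(x)\int_{-R}^xe_j\mu$ and the normalization give
$\|e_j\|_\infty+\|e_j'\|_\infty\le n^c(1+\lambda_j)$.
Hence $p$ and its Lipschitz constant are moderate, and so is the size of $\mathcal J=\{j:\lambda_j\le\omega^2\}$. Since $\omega^2h=n^\beta$, the terms with $j\notin\mathcal J$ make a uniformly negligible contribution to $p$. The same statements hold for $\tilde V$. We write $P$ and $\tilde P$ for the transition operators over time $h$.

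\emph{Step 3: transfer of eigenfunctions.} Fix $j\in\mathcal J$ and a cell $[x_0,x_0+\ell]\subset I$ with $x_0\in\ell\mathbb Z$. For $x=x_0+\ell t$, $0\le t\le1$, put
$\mathbf v_j(t)=(e_j(x),\ e_j'(x)/(\omega a(t)))^\top$. The eigenvalue equation becomes
\begin{equation}\label{ode}
\dot{\mathbf v}_j=\kappa\begin{pmatrix}0&a(t)\\-2\lambda_j\omega^{-2}b(t)&2(x_0+\ell t)/\omega\end{pmatrix}\mathbf v_j .
\end{equation}
Let $\tilde{\mathbf v}_j$ solve \eqref{ode} with $\tilde a,\tilde b$ in place of $a,b$, keeping $\lambda_j$ and the initial value unchanged.

The entries of the matrix are bounded by $4$. In the Picard series of either solution, the terms of order at least $r$ in $\kappa$ therefore sum to $O(\kappa^r|\mathbf v_j(0)|)$. By (a), the coefficient of $\kappa^i$ in $\mathbf v_j(t)$ is a linear combination of iterated integrals of $(1,a,b)$ of length at most $2i$. The coefficient in $\tilde{\mathbf v}_j(t)$ is the same combination for $(1,\tilde a,\tilde b)$. By Lemma \ref{Lsig},
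\begin{equation}\label{endp}
|\mathbf v_j(1)-\tilde{\mathbf v}_j(1)|\le C\kappa^r|\mathbf v_j(0)|.
\end{equation}
Next let $F$ be a function on $[0,1]$ with $|F^{(i)}|\le\kappa^i$ for $0\le i\le r$, and let $j,k\in\mathcal J$. Expand $F$ by Taylor's formula and the solutions by their Picard series. By (a), the terms of total order less than $r$ in the integrals below are iterated integrals of length at most $2r$, so they cancel. Thus
\begin{equation}\label{bil}
\Bigl\|\int_0^1F\,\mathbf v_j\mathbf v_k^\top b\,\dd t-\int_0^1F\,\tilde{\mathbf v}_j\tilde{\mathbf v}_k^\top\tilde b\,\dd t\Bigr\|\le C\kappa^r|\mathbf v_j(0)||\mathbf v_k(0)|.
\end{equation}
The same bound holds with the weights $a,\tilde a$ in place of $b,\tilde b$.

Define $f_j$ on each cell by
\[
f_j(x_0+\ell t)=\tilde{\mathbf v}_j^{(1)}(t)+t\{\mathbf v_j^{(1)}(1)-\tilde{\mathbf v}_j^{(1)}(1)\},
\]
where the superscript denotes the first component. Then $f_j=e_j$ on $I\cap\ell\mathbb Z$, so $f_j$ is continuous. Both $f_j$ and its Lipschitz constant are moderate, and $f_0$ equals the constant $e_0$. By \eqref{endp}, the linear correction and its derivative in $x$ are negligible.

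For smooth $G$, put $|G|_r=\max_{0\le i\le r}\omega^{-i}\sup_I|G^{(i)}|$. Apply \eqref{bil} with $F$ proportional to $G(x)e^{-x^2}$, and sum over the cells. We obtain
\begin{equation}\label{gram}
|(f_j,Gf_k)_{\tilde\mu}-(e_j,Ge_k)_\mu|\le\eta_n|G|_r\qquad(j,k\in\mathcal J),
\end{equation}
where $\eta_n$ is negligible. Moreover, $(e_j')^2/s=\omega^2e^{-x^2}(\mathbf v_j^{(2)})^2a$. Up to a negligible error, $(f_j')^2/\tilde s$ is given by the same formula with tildes. The version of \eqref{bil} with weights $a,\tilde a$ then shows that
\begin{equation}\label{ener}
\tilde{\mathcal E}(f_j)-\lambda_j\ \text{ is negligible, uniformly in $j\in\mathcal J$.}
\end{equation}

\emph{Step 4: the transition density of $\tilde V$.} Let
$p^*(x,x')=\sum_{j\in\mathcal J}e^{-\lambda_jh}f_j(x)f_j(x')$.
Jensen's inequality for the spectral measure of $f_j$ gives
\[
(f_j,\tilde Pf_j)_{\tilde\mu}\ge(f_j,f_j)_{\tilde\mu}\exp\{-h\,\tilde{\mathcal E}(f_j)/(f_j,f_j)_{\tilde\mu}\}.
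\]
By \eqref{gram} with $G=1$ and by \eqref{ener}, the right side is $e^{-\lambda_jh}$ up to a negligible error. Let $\|\cdot\|_\mu$ and $\|\cdot\|_{\tilde\mu}$ denote the $L^2$ norms of kernels for the product measures. Then
\begin{align*}
0\le\|\tilde p-p^*\|_{\tilde\mu}^2
&=\|\tilde p\|_{\tilde\mu}^2-2\sum_{j\in\mathcal J}e^{-\lambda_jh}(f_j,\tilde Pf_j)_{\tilde\mu}+\sum_{j,k\in\mathcal J}e^{-(\lambda_j+\lambda_k)h}(f_j,f_k)_{\tilde\mu}^2\\
&\le\|\tilde p\|_{\tilde\mu}^2-\|p\|_\mu^2+\text{negligible}.
\end{align*}
The argument so far is symmetric in the two diffusions. Exchanging them gives $0\le\|p\|_\mu^2-\|\tilde p\|_{\tilde\mu}^2+\text{negligible}$. Adding the two inequalities shows that $\|\tilde p-p^*\|_{\tilde\mu}$ is negligible.

A function on $I^2$ with supremum norm $\delta$ and Lipschitz constant at most $M\ge\delta$ has squared Lebesgue $L^2$ norm at least $c\delta^4/M^2$. Since $\tilde p$ and $p^*$ are moderate and have moderate Lipschitz constants,
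\begin{equation}\label{kern}
\|\tilde p-p^*\|_\infty\ \text{ is negligible.}
\end{equation}

\emph{Step 5: the observations.} Let $G_o(x)$ be the density of $N(x,c_*^2h)$ at $o$. We also write $G_o$ for multiplication by this function. We have $\int G_o(x)\dd o=1$. For large $n$ we have $\omega c_*\sqrt h\ge1$, so $\int|G_o|_r\,\dd o\le C(1+R/\sqrt h)$ is moderate. Define $T\phi=\sum_{j\in\mathcal J}(\phi,e_j)_\mu f_j$. We claim that
\begin{equation}\label{step}
\eta_n'=\sup_{x\in I}\int\bigl\|(\tilde PG_oT-TPG_o)\,p(x,\cdot)\bigr\|_{L^1(\tilde\mu)}\dd o\quad\text{is negligible.}
\end{equation}
In the first term, replace the kernel $\tilde p$ by $p^*$. In the second, drop the terms with $k\notin\mathcal J$ from the expansion of $p(x,\cdot)$. Both errors are negligible, by \eqref{kern}, Step 2 and $\int G_o\,\dd o=1$. What remains is
\[
\sum_{j,k\in\mathcal J}e^{-(\lambda_j+\lambda_k)h}e_k(x)\{(f_j,G_of_k)_{\tilde\mu}-(e_j,G_oe_k)_\mu\}f_j,
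\]
and \eqref{gram} proves \eqref{step}.

Set $\alpha_0=p(0,\cdot)$ and $\alpha_i=PG_{o_i}\alpha_{i-1}$, and define $\tilde\alpha_i$ in the same way. By the symmetry of $p$, the function $\alpha_i$ is the joint density of $(O_1,\dots,O_i,V_{t_{i+1}})$ with respect to $\dd o_1\cdots\dd o_i\,\mu\,\dd x$. It is a mixture of the functions $p(x,\cdot)$ with non-negative weights, and the total weight integrates to one over $(o_1,\dots,o_i)$. Let
\[
d_i=\int\|\tilde\alpha_i-T\alpha_i\|_{L^1(\tilde\mu)}\,\dd o_1\cdots\dd o_i .
\]
Since $f_j(0)=e_j(0)$, we have $T\alpha_0=p^*(0,\cdot)$, and $d_0$ is negligible by \eqref{kern}. Furthermore,
\[
\tilde\alpha_i-T\alpha_i=\tilde PG_{o_i}(\tilde\alpha_{i-1}-T\alpha_{i-1})+(\tilde PG_{o_i}T-TPG_{o_i})\alpha_{i-1},
\]
and $\int\|\tilde PG_o\phi\|_{L^1(\tilde\mu)}\dd o\le\|\phi\|_{L^1(\tilde\mu)}$. Hence $d_i\le d_{i-1}+\eta_n'$, and $d_n$ is negligible.

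By \eqref{gram} with $k=0$ and $G=1$, the integral of $Tp(x,\cdot)$ against $\tilde\mu$ equals $1$ up to a negligible error, uniformly in $x$. So $\int(T\alpha_n)\tilde\mu\,\dd x-\int\alpha_n\mu\,\dd x$ is negligible in $L^1(\R^n)$. The densities of the two samples are $\int\alpha_n\mu\,\dd x$ and $\int\tilde\alpha_n\tilde\mu\,\dd x$. Their $L^1$ distance is therefore $O(n^{c-c'r})$. Fix $r$ so large that $c-c'r\le-2$. Together with Step 2, this proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
Let $v=\bA_0^{-1/2}w$, which is a unit vector. Let $\Pi$ be the orthogonal projection onto the range of $\bA_0^{1/2}\bH_0^\top$. Since $w$ is hidden, $\rho=|\Pi v|<1$. Apply Lemma \ref{Lhmm} with $c_*^2=(1-\rho^2)/10$.

Let $U$ solve $\dd U_t=-U_t\dd t+\dd W_t'$, $U_0=0$, in the subspace $v^\perp$, independently of $V$ and $\tilde V$. The two latent processes are
\[
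Z=\bA_0^{1/2}(vV+U),\qquad \tilde Z=\bA_0^{1/2}(v\tilde V+U).
\]
The first has volatility $\bA_0-(1-\sigma^2)w^{\otimes2}$ and drift
\[
B(z)=-z+w\{(1-\sigma^2)x+g(x)\},\qquad x=w^\top\bA_0^{-1}z .
\]
The same formulas with tildes hold for the second. Each process is an Ornstein--Uhlenbeck process plus a uniformly bounded term. For large $n$ we have $\tau\le1/2$ and $\|g\|_{C^m},\|\tilde g\|_{C^m}\le1$, so [A1] and [A2] hold with constants as stated. The vectors $w$ and $\bA_0^{-1}w$ lie in the same block, so the four blocks are independent. They are non-degenerate diffusions whose drifts are bounded perturbations of stable linear ones, and hence they are ergodic.

Choose an orthonormal basis $u_1,\dots,u_p$ of the range of $\Pi$ with $\Pi v=\rho u_1$. Then $u_2,\dots,u_p$ are orthogonal to $v$. Also $u_1=\rho v+\sqrt{1-\rho^2}\,u'$, where $u'$ is a unit vector orthogonal to $v,u_2,\dots,u_p$. The observation $\X_t$ is a fixed linear function of
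\[
Y_t=\rho V_t+\sqrt{1-\rho^2}\,u'^\top U_t\quad\text{and}\quad u_2^\top U_t,\dots,u_p^\top U_t .
\]
The last $p-1$ processes are independent of $Y$ and are the same in both models. It remains to compare the laws of $(Y_{t_i})_{i=1}^n$.

The covariance matrix of $(u'^\top U_{t_i})_{i=1}^n$ is $\frac12(1-e^{-2h})(M^\top M)^{-1}$, where $M$ has ones on the diagonal and $-e^{-h}$ just below it. The operator norm of $M$ is at most $2$, so this matrix is at least $(h/10)\mathbb I_n$. Consequently $(Y_{t_i})$ has the law of $\rho(O_i)$ plus an independent Gaussian vector, and the law of that vector is the same in both models. Adding it cannot increase the total variation distance, and Lemma \ref{Lhmm} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T4}}]
With $J=m$ and $K=2$, Theorem \ref{T1} gives $\|\hat\bS_n-\bS\|_{L^2}\le Cr_n$ uniformly over $\mathscr C$. For $\theta\in\Theta_0$ we have $|\hat\theta_n-\theta|\le C\|\hat\bS_n-\bS(\theta)\|$. This follows from Lemma \ref{Lfit} when the right side is small, and from the boundedness of $\Theta$ otherwise. The stated test can err only if $\|\hat\bS_n-\bS\|\ge r/2$. This proves both upper bounds.

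For the lower bounds we may assume that $\gamma<1$. Take $w$ from [F1] or [F2], as appropriate. If $n^{-\gamma}h^{m+1}\ge n^{-1/2}$, then $h\ge n^{-1}$, and we use the two models of Theorem \ref{T3}. Otherwise we take $B(z)=-z$, $Z_0=0$ and the volatilities $\bA_0$ and $\bA_0-\tau w^{\otimes2}$, with $\tau=c_1n^{-1/2}$ and $c_1$ small. As in Remark \ref{ROU}, the data then reduce to $n$ independent Gaussian vectors. The Kullback--Leibler divergence is at most $Cn\tau^2$, and Pinsker's inequality applies.

In either case we have two models in $\mathscr C$ with covariances $\bS_0$ and $\bS_0-\tau\mathbf D_w$ and with $d_{TV}\le1/2$. Here $\tau\ge c\,r_{n,\gamma}$, and $\tau\to0$ uniformly in $h$. The two error probabilities of any test between these models sum to at least $1/2$.

Under [F1] the parameters are $\theta_0$ and $\theta_0-\tau e$. In one of the two models, any given estimator errs by at least $\tau|e|/2$ with probability at least $1/4$. Hence $\mathscr R_n\ge\tau|e|/4$.

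Under [F2] it suffices to show that $\dist(\bS_0-\tau\mathbf D_w,\bS(\Theta))\ge c\tau$ for small $\tau$. If this fails, there are $\theta_\tau$ with $\bS(\theta_\tau)=\bS_0-\tau\mathbf D_w+o(\tau)$ along a sequence $\tau\to0$. By [E1](i), $\theta_\tau\to\theta_0$, and by [E1](ii), $\theta_\tau-\theta_0=O(\tau)$. Dividing by $\tau$ and passing to the limit puts $\vech\mathbf D_w$ in the range of $\Delta$, which contradicts [F2].
\end{proof}

\subsection{Sparse estimation}
\begin{proof}[\textbf{Proof of Theorem \ref{T5}}]
Over $\R^q$, the minimizer of the penalized criterion has coordinates
$\operatorname{sign}(\hat\theta_n^{(j)})(|\hat\theta_n^{(j)}|-\kappa_n^{(j)}/2)_+$.
By Theorem \ref{T2}, $\hat\theta_n-\theta_0=O_p(n^{-1/2})$. With probability tending to one, we therefore have $\kappa_n^{(j)}\le\lambda_{1,n}\delta_*^{-\varrho}$ for $j\in\mathcal F_1$, and $\kappa_n^{(j)}=\lambda_{2,n}>2|\hat\theta_n^{(j)}|$ for $j\notin\mathcal F_1$. So this minimizer converges in probability to the interior point $\theta_0$. With probability tending to one, it equals $\tilde\theta_n$ and has support $\mathcal F_1$.

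On that event, $\check\theta_n$ and $\check{\mathbb T}_n$ are the statistics of Section 3 for the submodel supported in $\mathcal F_1$. The submodel satisfies [E1], and Theorem \ref{T2}(i) gives the limits. Consistency follows from $\check{\mathbb T}_n\ge\mathbb T_n$ and Theorem \ref{T2}(ii).
\end{proof}

\section{Appendix}
\begin{proof}[\textbf{Proof of Lemma \ref{Ldens}}]
We may take $\mathbf S=\mathbb I_d$. We first bound the density. Let $t_*=1/(4L)$, and condition on the bridge $(W_s-sW_{t_*}/t_*)_{s\le t_*}$, which is independent of $W_{t_*}$. Then $Z_{t_*}=\phi(W_{t_*})$ for a function $\phi$, and Gronwall's inequality gives
\[
|\phi(x)-\phi(x')-(x-x')|\le Lt_*e^{Lt_*}|x-x'|\le\tfrac12|x-x'|.
\]
Thus $\phi$ is injective with a $2$-Lipschitz inverse, and $Z_{t_*}$ has a density bounded by $2^d(2\pi t_*)^{-d/2}$. By the Markov property, the same bound holds for $p_t$ when $t\ge t_*$. Hence
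\begin{equation}\label{base}
\|p_t\|_{0,k}^2\le C\,\E_z\langle Z_t\rangle^{2k}\le C\langle z\rangle^{2k}\qquad(1/2<t<3).
\end{equation}

Next we gain derivatives. Let $\triangle$ be the Laplacian. Suppose that $v$, $F_0$ and the vector field $F$ belong to $L^2(\R^{1+d})$, and that $(\partial_t-\frac12\triangle)v=F_0+\dv F$ in the sense of distributions. Add $v$ to both sides and take Fourier transforms in space and time. This gives
\begin{equation}\label{four}
\|\nabla v\|_{L^2}\le C(\|v\|_{L^2}+\|F_0\|_{L^2}+\|F\|_{L^2}).
\end{equation}
For an open time interval $I$, write $[u]_{I,j,k}^2=\int_I\|u_t\|_{j,k}^2\dd t$. Let $u$ be a distributional solution of
$\partial_tu=\cL^*u=\frac12\triangle u-\dv(Bu)$ on $I$.
Fix $|\alpha|\le j\le m$ and $\chi\in C_c^\infty(I)$. With $\phi=\langle y\rangle^k$, $u_\alpha=\partial^\alpha u$ and $g_\alpha=\partial^\alpha(Bu)$, we have
\[
(\partial_t-\tfrac12\triangle)(\chi\phi u_\alpha)=\chi'\phi u_\alpha+\chi(\nabla\phi\cdot g_\alpha+\tfrac12u_\alpha\triangle\phi)-\dv\{\chi(\phi g_\alpha+u_\alpha\nabla\phi)\}.
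\]
By \eqref{four} and [A1](iii), for every interval $I'$ with compact closure in $I$,
\begin{equation}\label{gain}
[u]_{I',j+1,k}\le C[u]_{I,j,k+L}\qquad(0\le j\le m).
\end{equation}

The density $p$ solves this equation by It\^o's formula. Starting from \eqref{base}, $m+1$ applications of \eqref{gain} give $[p]_{I',m+1,k}\le C\langle z\rangle^C$ for every $k$ and every $I'$ with compact closure in $(1/2,3)$. Since $m+1\ge2$, this also bounds $[\partial_tp]_{I',0,k}=[\cL^*p]_{I',0,k}$. The coefficients do not depend on time, so $\partial_tp$ solves the same equation and the argument can be repeated. By induction, $[\partial_t^ip]_{I',m+1,k}\le C\langle z\rangle^C$ for each $i$ and $k$.

The Sobolev embedding in the time variable now gives a smooth version of $t\mapsto p_t$ with the stated bounds. This version is the density of $Z_t$ for every $t\in[1,2]$, because the law of $Z_t$ is weakly continuous in $t$.
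\end{proof}

\end{document}
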